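\documentclass[leqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\UE}{{\sf E}}
\newcommand{\UP}{{\sf P}}
\newcommand{\UQ}{{\sf Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ralg}{r_{\mathrm{alg}}}

\title{A message-passing barrier for local minimizers of reparameterized least squares with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate the worst local minimizer of a least squares objective can be when both the parameterization and the penalty may be chosen freely. The model is linear regression with i.i.d.\ Gaussian design, Gaussian noise of positive variance, i.i.d.\ coefficients of finite variance, and sample size proportional to the dimension. We allow any continuous reparameterization and any lower semicontinuous penalty that do not depend on the data, subject to a compactness condition and to boundedness of the sublevel sets in the coefficient space. A norm constraint of any fixed radius ensures the latter. We prove that, with probability tending to one, the objective has a local minimizer whose squared error is asymptotically at least the algorithmic risk. Apart from tangential fixed points, this is the risk of Bayes approximate message passing. The bound holds simultaneously over any subexponential family of such regularizers, and hence under data-driven tuning within the family. It extends a barrier of Celentano and Montanari from symmetric convex penalties to regularizers with no convexity, symmetry, separability or smoothness. The proof adds one artificial observation that erases the information which message passing has not extracted.
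\end{abstract}

\section{Introduction}
Non-convex penalties such as SCAD \cite{FL} and MCP \cite{Zha} reduce the bias of the Lasso, but descent algorithms find only local minimizers of the resulting objectives. One therefore needs either a good initial value or a guarantee that covers every local minimizer, as in \cite{LW}. Nishiyama \cite{Nis} recently enlarged the class of available objectives. His method, RePS, writes the coefficient vector as $\theta=\phi(\beta)$ for a smooth map that couples all coordinates, and penalizes $\|\beta\|_1$. The Jacobian of this map vanishes at the origin, so the origin is always a local minimizer, and the method is started from the Lasso. Nishiyama suggests that the design conditions inherited from this warm start are an artifact of the algorithm. This raises a general question. Can a well-chosen map and penalty make \emph{every} local minimizer accurate, in regimes where the known efficient methods are not?

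Earlier lower bounds rely on the form of the penalty. Zhang, Wainwright and Jordan \cite{ZWJ} construct designs on which coordinate-separable penalties have inaccurate local minimizers. For Gaussian designs, Gamarnik and Zadik \cite{GZ} study barriers for least squares over sparse vectors. The closest result is due to Celentano and Montanari \cite{CM}. Under a bounded-width condition, they prove that no permutation-symmetric convex penalty has asymptotic error below a quantity $\ralg$, generically the risk of Bayes approximate message passing (AMP). This risk can be far larger than the Bayes risk. Limits of convex regularization under rotationally invariant designs are studied in \cite{TYR}. For one particular non-convex objective, the TAP free energy, a local minimizer associated with AMP is constructed in \cite{CFLM}.

Bayes-AMP is also optimal among Lipschitz first-order methods with a bounded number of iterations \cite{CMW,MW}. This does not settle our question. An objective may have only accurate local minimizers although descent takes exponentially long, and its penalty need not even be efficiently computable.

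We show that the barrier nevertheless persists. Throughout, the loss is quadratic, the design is i.i.d.\ Gaussian, the coefficients are i.i.d.\ with finite variance, the Gaussian noise has positive variance, and $n/p$ has a finite positive limit. The results are the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{A barrier for general regularizers:} Take any data-independent continuous map and lower semicontinuous penalty that meet the compactness and boundedness conditions of Section \ref{sec framework}. For every $\epsilon>0$, with probability tending to one, some local minimizer has squared error at least $\ralg-\epsilon$ (Theorem \ref{main}). The number of optimization variables is unrestricted.
\item \textbf{Uniformity over tuning parameters:} The conclusion holds simultaneously for $e^{o(p)}$ regularizers that meet these conditions uniformly.
\item \textbf{A limit on oracle estimation without a warm start:} For sparse signals and sampling ratios below the AMP threshold, the lower bound stays away from zero as the noise level decreases, even when the error of the oracle estimator tends to zero (Corollary \ref{cor oracle}).
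\end{itemize}

The proof uses Gaussian conditioning \cite{Bol,BM} and an orthogonalized form of AMP, as in \cite{MW}. We give this iteration slightly more information than the statistician has; an oracle-assisted problem also appears, in a different form, in \cite{CM}. The new step is the added observation of Section \ref{sec witness}, which replaces convex duality by a connectedness argument.

\section{Framework and definitions}\label{sec framework}

\subsection{The regression model}
Let $p\to\infty$ and $n/p\to\delta\in(0,\infty)$. We observe $X\in\RR^{n\times p}$ and
\[
y=X\theta^*+\sigma\xi .
\]
The entries of $X$ and $\xi$ are independent $\mathcal N(0,1)$ variables. Independently of them, $\sqrt p\,\theta_1^*,\dots,\sqrt p\,\theta_p^*$ are i.i.d.\ with a law $\pi$ of finite positive variance. The law $\pi$ and the noise level $\sigma>0$ are fixed. In this normalization $\|\theta^*\|^2$ converges to the second moment of $\pi$.

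\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\cU}$ for the orthogonal projection onto a subspace $\cU$, and $\Pi_{\cU}^\perp=I-\Pi_{\cU}$. Limits of random quantities are in probability, and $u\simeq u'$ means $\|u-u'\|\to0$.

\subsection{Reparameterized objectives}
A \emph{regularizer} consists of a non-empty metric space $\cB$, a continuous map $\phi:\cB\to\RR^p$, and a lower semicontinuous function $R:\cB\to\RR$ that is bounded below. We require that
\[
\{\beta\in\cB: R(\beta)\le C,\ \|\phi(\beta)\|\le C\}
\]
be compact for every $C$. A regularizer is non-random, but it may depend on $n,p,\pi$ and $\sigma$ in any way. Constraints are included in $\cB$. The objective is
\[
F(\beta)=\frac1{2n}\|y-X\phi(\beta)\|^2+R(\beta).
\]
A \emph{local minimizer} is a point that minimizes $F$ over some neighborhood of itself in $\cB$.

To allow for tuning, we consider for each $p$ a finite family $\mathcal R_p$ of regularizers with $\log|\mathcal R_p|=o(p)$. The family may have a single member.

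\begin{assumption}[Bounded sublevel sets]\label{bounded}
For every $C>0$ there is a constant $\rho<\infty$ such that, with probability tending to one, every member of $\mathcal R_p$ satisfies
\[
F(\beta)\le \inf F+C\quad\Longrightarrow\quad\|\phi(\beta)\|\le\rho .
\]
\end{assumption}

\begin{example}[A side constraint]
Assumption \ref{bounded} is automatic if $\|\phi\|\le\rho$ on $\cB$ for a fixed $\rho$, however large. This covers every lower semicontinuous penalty on a closed ball. It also covers every continuous $\phi:\RR^q\to\RR^p$, with $q$ arbitrary, and every coercive lower semicontinuous $R$, restricted to $\{\|\phi\|\le\rho\}$. Examples are RePS with any $\lambda>0$, and Hadamard products of any depth with weight decay.
\end{example}

\begin{example}[No side constraint]
Suppose that $R\ge0$, and that $R$ and $\phi$ vanish at a common point. Then $\inf F\le\|y\|^2/(2n)$. With probability tending to one, points of the sublevel set therefore satisfy $\|X\phi\|\le C'\sqrt n$ and $R\le C'$ for a constant $C'$. If $\delta>1$, Assumption \ref{bounded} follows because the least singular value of $X$ is of order $\sqrt n$.

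For any $\delta$, it follows if also $R\ge\lambda\|\phi\|_1/\sqrt p$ with $\lambda>0$ fixed. Indeed, Gordon's inequality \cite{Gor} gives a constant $\alpha>0$ such that, with probability tending to one, $\|X\theta\|\ge\sqrt n\|\theta\|/2$ whenever $\|\theta\|_1\le\alpha\sqrt p\|\theta\|$. Hence $\|\phi\|\le\max\{2C',C'/(\lambda\alpha)\}$.
\end{example}

\subsection{The algorithmic risk}
For independent $\Theta\sim\pi$ and $Z\sim\mathcal N(0,1)$, put
\[
\mmse(\tau^2)=\UE\big(\Theta-\UE[\Theta\mid\Theta+\tau Z]\big)^2 .
\]
For every non-degenerate prior, this function is continuous and strictly increasing on $(0,\infty)$ \cite{GWSV}. Define
\begin{equation}\label{ralg}
\ralg=\sup\Big\{r\ge0:\ \mmse\Big(\frac{\sigma^2+r}{\delta}\Big)>r\Big\}.
\end{equation}
This is the algorithmic lower bound of \cite{CM}. The asymptotic errors of the Bayes-AMP iterates decrease to the largest fixed point of $r\mapsto\mmse((\sigma^2+r)/\delta)$ \cite{BM,CM}. That fixed point equals $\ralg$ whenever the graph crosses the diagonal there.

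\section{Message passing on a less noisy response}\label{sec amp}

\subsection{The transcript}
In this section and the next we work with bounded coefficients and allow side information. The pairs $(\sqrt p\,\theta_j^*,\omega_j)$ are i.i.d.\ copies of a pair $(\Theta,\Omega)$, independent of $(X,\xi)$, such that
\begin{equation}\label{prior}
|\Theta|\le L,\qquad \UE[\Theta\mid\Omega]=0,\qquad \UE\Theta^2>0 .
\end{equation}
The general case is reduced to this one in Section \ref{sec main}. Let $\mmse_\Omega$ be the minimum mean squared error when $\Omega$ is also observed. It is again continuous and strictly increasing.

Fix $0<\sigma_0<\sigma_1<\sigma$, and put $\sigma_2=(\sigma^2-\sigma_1^2)^{1/2}$ and $\gamma=\sigma_1-\sigma_0$. On an enlarged probability space, write $\sigma\xi=\sigma_1\xi_1+\sigma_2\xi_2$ with independent standard Gaussian vectors $\xi_1,\xi_2$. Define the less noisy response $y_0$ by
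\begin{equation}\label{y0}
y_0=X\theta^*+\sigma_0\xi_1,\qquad\text{so that}\qquad y=y_0+\gamma\xi_1+\sigma_2\xi_2 .
\end{equation}
With the convention $1/s_0=0$, set
\[
r_1=\UE\Theta^2,\quad s_k=\sigma_0^2+r_k,\quad r_{k+1}=\mmse_\Omega(s_k/\delta),\quad \Delta_k=\frac1{s_k}-\frac1{s_{k-1}} .
\]
The sequence $r_k$ is strictly decreasing, so $\Delta_k>0$. Let
\[
\psi_k(x,w)=\UE\big[\Theta\mid\Theta+\sqrt{s_k/\delta}\,Z=x,\ \Omega=w\big].
\]
Its derivative in $x$ is $\delta/s_k$ times the conditional variance, so $\psi_k$ is Lipschitz in $x$, uniformly in $w$. The same holds for the conditional second moment.

Fix an integer $t\ge2$ and put $m_1=0$. For $k=1,\dots,t$, let $z_k=y_0-Xm_k$, let $q_1,\dots,q_k$ be the Gram--Schmidt orthonormalization of $z_1,\dots,z_k$, and define
\begin{equation}\label{iteration}
b_k=X^\top q_k,\qquad T_k=m_k+\frac{s_k}{\sqrt n}\sum_{l\le k}\sqrt{\Delta_l}\,b_l,\qquad
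m_{k+1,j}=\frac{\psi_k(\sqrt p\,T_{k,j},\omega_j)}{\sqrt p}.
\end{equation}
The construction stops if the $z_k$ become linearly dependent. Lemma \ref{SE} shows that this has probability tending to zero, and we work on the complementary event. The \emph{transcript} is
\[
\cH=\big(\omega,\ (z_k,\ b_k,\ \langle q_k,y\rangle)_{k\le t}\big).
\]
It determines $y_0=z_1$ and all the vectors $q_k,T_k,m_{k+1}$. Finally, put
\[
\cU=\mathrm{span}(q_1,\dots,q_t),\qquad \cW=\mathrm{span}(m_2,\dots,m_t),\qquad h=\Pi_{\cW}^\perp\theta^* .
\]
The vector $h$ is the part of the signal that the iteration has missed.

\subsection{Conditioning and state evolution}
We use the following standard fact \cite{Bol,BM}.
\begin{itemize}
\item[(G)] Suppose that products $Gv$ and $G^\top q$ of a standard Gaussian matrix $G$ are revealed one at a time. Each $v$ or $q$ is determined by the earlier products and by variables independent of $G$. Let $\cV'$ and $\cU'$ be the spans of the vectors $v$ and $q$ used. Conditionally on all this information, $\Pi_{\cU'}^\perp G\Pi_{\cV'}^\perp$ has the law of $\Pi_{\cU'}^\perp G'\Pi_{\cV'}^\perp$, where $G'$ is an independent copy of $G$.
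\end{itemize}

We apply it to $G=[X,\xi_1,\xi_2]\in\RR^{n\times(p+2)}$. Put $e_k=(\theta^*-m_k,\sigma_0,0)$, so that $z_k=Ge_k$. Let $v_1,v_2,\dots$ be the Gram--Schmidt orthonormalization of $e_1,e_2,\dots$. Let $\cV_k$ and $\cU_k$ be the spans of $v_1,\dots,v_k$ and of $q_1,\dots,q_k$. Let $\mathcal F_k$ be generated by $\theta^*$, $\omega$ and $(Gv_l,G^\top q_l)_{l\le k}$. Then $v_{k+1}$ is $\mathcal F_k$-measurable and $\cH$ is $\mathcal F_t$-measurable. Since $G\cV_k=\cU_k$, fact (G) gives
\begin{equation}\label{conditional}
\Pi_{\cU_k}^\perp G\ \overset{d}{=}\ \Pi_{\cU_k}^\perp G'\Pi_{\cV_k}^\perp\qquad\text{conditionally on }\mathcal F_k .
\end{equation}

\begin{lemma}[State evolution]\label{SE}
The construction is completed with probability tending to one, and the following hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\|h\|^2\to r_t$ and $\|m_{t+1}-m_t\|^2\to r_t-r_{t+1}$.
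\item[(ii)] $\Pi_{\cW}(\theta^*-m_{t+1})\simeq0$, and $\langle b_k,\theta^*-m_{t+1}\rangle/\sqrt n\to0$ for $k\le t$.
\item[(iii)] $T_t\simeq\theta^*+\sqrt{s_t/(\delta p)}\,\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ is independent of $(\theta^*,\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{conditional} at step $k-1$, we have $\Pi_{\cU_{k-1}}^\perp Gv_k=\chi_kq_k$, where $\chi_k>0$ and $\chi_k^2$ is chi-squared with $n-k+1$ degrees of freedom. This vector is conditionally independent of $\Pi_{\cU_{k-1}}^\perp G\Pi_{\cV_k}^\perp$. Hence
\[
G^\top q_k=\chi_kv_k+\Pi_{\cV_k}^\perp g_k .
\]
After supplying the missing components with fresh randomness, we may take $g_1,g_2,\dots$ to be i.i.d.\ $\mathcal N(0,I_{p+2})$ and independent of $(\theta^*,\omega)$, with $g_k$ independent of $\mathcal F_{k-1}$. Writing a prime for the first $p$ coordinates of a vector, we obtain
\begin{equation}\label{bk}
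b_k/\sqrt n\simeq v_k'+g_k'/\sqrt{\delta p}.
\end{equation}

Define idealized iterates by
\[
T_k^\circ=\theta^*+\frac{s_k}{\sqrt{\delta p}}\sum_{l\le k}\sqrt{\Delta_l}\,g_l',
\]
with $m_1^\circ=0$ and with $m_{k+1}^\circ$ obtained from $T_k^\circ$ as in \eqref{iteration}. For $l\le k$, the Gaussian noises in $\sqrt p\,T^\circ_{l,j}$ and $\sqrt p\,T^\circ_{k,j}$ have covariance $s_k/\delta$. Thus $(T_l^\circ-T_k^\circ)_{l<k}$ is independent of $(\theta^*,\omega,T_k^\circ)$, and
\begin{equation}\label{martingale}
m^\circ_{k+1,j}=\UE[\theta_j^*\mid\omega_j,T^\circ_{1,j},\dots,T^\circ_{k,j}].
\end{equation}

Assume inductively that $m_l\simeq m_l^\circ$ for $l\le k$. By \eqref{martingale} and the law of large numbers, $\langle e_l,e_{l'}\rangle\to s_{\max(l,l')}$ for $l,l'\le k$. The vectors
\[
\Delta_l^{-1/2}\big(e_l/s_l-e_{l-1}/s_{l-1}\big),\qquad l\le k\quad(e_0=0),
\]
are therefore asymptotically orthonormal. In particular, $e_1,\dots,e_k$ are linearly independent with probability tending to one, and then so are $z_1,\dots,z_k$ almost surely. By continuity of the Gram--Schmidt procedure, the displayed vectors are $\simeq v_l$. It follows that $\sum_{l\le k}\sqrt{\Delta_l}\,v_l'\simeq(\theta^*-m_k)/s_k$. Together with \eqref{iteration} and \eqref{bk}, this gives $T_k\simeq T_k^\circ$. Since $\psi_k$ is Lipschitz, $m_{k+1}\simeq m_{k+1}^\circ$. This completes the induction and proves (iii).

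By \eqref{martingale}, the increments $m_{k+1}-m_k$ are asymptotically orthogonal, with squared norms tending to $r_k-r_{k+1}>0$. Also, $\theta^*-m_{k+1}$ is asymptotically orthogonal to $m_l$ for $l\le k+1$ and to $T_l$ for $l\le k$. Hence $h\simeq\theta^*-m_t$, and we obtain (i) and the first claim of (ii). The second claim of (ii) follows because, by \eqref{iteration}, $b_k/\sqrt n$ is a fixed linear combination of the vectors $T_l-m_l$ with $l\le k$.
\end{proof}

\subsection{Estimators based on the transcript}
We next show that a bounded function of the transcript has little correlation with $h$. The function will be the minimizer of an arbitrary objective, so it may be discontinuous. For this reason we compute the posterior exactly.

\begin{lemma}[The missed part cannot be estimated]\label{uncorrelated}
Fix $\rho,u>0$. There are events $\mathcal E_p$ with $\UP(\mathcal E_p)\to1$ and constants $c_1>0$ and $p_0$ with the following property. Let $\Sigma$ be conditionally independent of $\theta^*$ given $\cH$, and let $\hat\theta$ be any measurable function of $(\cH,\Sigma)$ with $\|\hat\theta\|\le\rho$. Then, for $p\ge p_0$,
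\[
\UP\Big(\mathcal E_p\cap\big\{\langle\hat\theta,h\rangle\ge\rho\sqrt{r_t-r_{t+1}}+2u\big\}\Big)\le e^{-c_1p}.
\]
\end{lemma}

\begin{proof}
{\it Step 1: The Likelihood of the Transcript.}\\
Condition on $\omega$. Take a reference law under which $X$ and $y_0$ are independent and standard Gaussian. Given $\theta^*=\theta$, the density of $(X,y_0)$ with respect to this law is $\exp\{-\|y_0-X\theta\|^2/(2\sigma_0^2)\}$, up to a function of $y_0$ alone. The likelihood of $(z_k,b_k)_{k\le t}$ is the conditional expectation of this density under the reference law.

We have $y_0\in\cU$ and $X\cW\subset\cU$. By (G), under the reference law, $\|\Pi_{\cU}^\perp(y_0-X\theta)\|^2$ is therefore conditionally $\|\Pi_{\cW}^\perp\theta\|^2$ times a chi-squared variable with $n-t$ degrees of freedom.

The rest of the transcript consists of the numbers $\langle q_k,y\rangle$. By \eqref{y0}, given $(\theta,X,y_0)$ they are independent Gaussian variables of variance $\sigma_2^2$. Put $D_k(\theta)=\langle q_k,y_0\rangle-\langle b_k,\theta\rangle$. Up to a term not involving $\theta$, the log-likelihood of $\cH$ is
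\begin{equation}\label{loglik}
\begin{split}
&-\frac1{2\sigma_0^2}\sum_{k\le t}D_k(\theta)^2-\frac{n-t}2\log\Big(1+\frac{\|\theta\|^2-\|\Pi_{\cW}\theta\|^2}{\sigma_0^2}\Big)\\
&\qquad-\frac1{2\sigma_2^2}\sum_{k\le t}\Big(\langle q_k,y-y_0\rangle-\frac{\gamma}{\sigma_0}D_k(\theta)\Big)^2 .
\end{split}
\end{equation}
It depends on $\theta$ only through
\[
S(\theta)=\big(\|\theta\|^2,\ \Pi_{\cW}\theta,\ (\langle b_k,\theta\rangle/\sqrt n)_{k\le t}\big).
\]

\medskip\noindent
{\it Step 2: Comparison with a Product Measure.}\\
Let $\UQ$ be the probability measure whose density with respect to the prior of $\theta^*$ given $\omega$ is proportional to
\[
\exp\Big\{\frac{\delta p}{s_t}\Big(\langle T_t,\theta\rangle-\frac{\|\theta\|^2}2\Big)\Big\}.
\]
Under $\UQ$ the coordinates are independent and bounded by $L/\sqrt p$, and the mean is $m_{t+1}$. Since $m_t\in\cW$, formula \eqref{iteration} shows that the exponent is a linear function of $S(\theta)$.

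For a large constant $K_0$, let $\mathcal D$ be the $\cH$-measurable event on which the construction is completed and $\|y_0\|$, $\|b_k\|$ and $|\langle q_k,y\rangle|$ are at most $K_0\sqrt n$ for all $k$. The operator norm of $X$ is of order $\sqrt n$, so $\UP(\mathcal D)\to1$. Let $\Lambda$ be the density of the posterior given $\cH$ with respect to $\UQ$. By \eqref{loglik}, there is a constant $K$, independent of $p$, such that on $\mathcal D$
\begin{equation}\label{lipschitz}
|\log\Lambda(\theta)-\log\Lambda(\theta')|\le Kp\,\|S(\theta)-S(\theta')\|\qquad\text{for }\|\theta\|,\|\theta'\|\le L .
\end{equation}

For fixed $\eta>0$, put $\mathcal C=\{\theta:\|S(\theta)-\UE_{\UQ}S\|\le\eta\}$. On $\mathcal D$ the total variance of $S$ under $\UQ$ is $O(1/p)$, so $\UQ(\mathcal C)\ge1/2$ for large $p$. Moreover, $\UP(\theta^*\in\mathcal C)\to1$. For the linear components of $S$ this is Lemma \ref{SE} (ii). For the first component, $\|\theta^*\|^2\to\UE\Theta^2$, and $\UE_{\UQ}\|\theta\|^2$ has the same limit by Lemma \ref{SE} (iii) and the Lipschitz property of the conditional second moment.

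By \eqref{lipschitz}, on $\mathcal D$ every Borel set $A$ satisfies
\begin{equation}\label{compare}
\UP(\theta^*\in A\cap\mathcal C\mid\cH)\le\frac{\UP(\theta^*\in A\cap\mathcal C\mid\cH)}{\UP(\theta^*\in\mathcal C\mid\cH)}\le2e^{2K\eta p}\,\UQ(A).
\end{equation}

\medskip\noindent
{\it Step 3: The Tail Bound.}\\
Conditioning also on $\Sigma$ does not change the posterior. We may thus apply \eqref{compare} to
\[
A=\{\theta:\langle\Pi_{\cW}^\perp\hat\theta,\theta-m_{t+1}\rangle\ge u\}.
\]
Hoeffding's inequality gives $\UQ(A)\le\exp\{-pu^2/(2L^2\rho^2)\}$. Choose $\eta=u^2/(8KL^2\rho^2)$, so that the right-hand side of \eqref{compare} is exponentially small. Put
\[
\mathcal E_p=\mathcal D\cap\{\theta^*\in\mathcal C\}\cap\big\{\|m_{t+1}-m_t\|\le\sqrt{r_t-r_{t+1}}+u/\rho\big\}.
\]
Its probability tends to one. Since $h=\Pi_{\cW}^\perp(\theta^*-m_t)$, we have
\[
\langle\hat\theta,h\rangle\le\langle\Pi_{\cW}^\perp\hat\theta,\theta^*-m_{t+1}\rangle+\rho\|m_{t+1}-m_t\| .
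\]
The event in the lemma is therefore contained in $\mathcal D\cap\{\theta^*\in A\cap\mathcal C\}$, which proves the bound.
\end{proof}

\section{The added observation}\label{sec witness}
Put $d(\theta)=(-\theta,\gamma,\sigma_2)\in\RR^{p+2}$. By \eqref{y0}, $y-X\theta=y_0+Gd(\theta)$. Since $y_0\in\cU$,
\begin{equation}\label{split}
\|y-X\theta\|^2=\sum_{k\le t}\big(\langle q_k,y\rangle-\langle b_k,\theta\rangle\big)^2+d(\theta)^\top G^\top\Pi_{\cU}^\perp G\,d(\theta).
\end{equation}
The first term is determined by the transcript. Regard $\cW$ as a subspace of $\RR^{p+2}$. Then we have the orthogonal decomposition
\[
\cV_t=\cW\oplus\RR v,\qquad v=\frac{(h,\sigma_0,0)}{\sqrt{\|h\|^2+\sigma_0^2}} .
\]
By \eqref{conditional}, the conditional law of the matrix in the second term of \eqref{split} depends on the signal only through its null vector $v$. We remove this dependence by adding one row.

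Independently of everything above and of each other, take $g\sim\mathcal N(0,I_{p+2})$ and $\chi>0$ with $\chi^2$ chi-squared with $n-t+1$ degrees of freedom. Define
\[
a=\chi v+\Pi_{\cV_t}^\perp g,\qquad \ell(\theta)=\langle a,d(\theta)\rangle,\qquad F^+(\beta)=F(\beta)+\frac{\ell(\phi(\beta))^2}{2n}.
\]
With $c=\gamma\sigma_0>0$, the residual of the added observation is
\begin{equation}\label{ell}
\ell(\theta)=\chi\,\frac{c-\langle\theta,h\rangle}{\sqrt{\|h\|^2+\sigma_0^2}}+\langle g,\Pi_{\cV_t}^\perp d(\theta)\rangle .
\end{equation}

\begin{lemma}[Erasure of the remaining information]\label{erasure}
The matrix $\Sigma=G^\top\Pi_{\cU}^\perp G+aa^\top$ is conditionally independent of $\theta^*$ given $\cH$. The function $\theta\mapsto\|y-X\theta\|^2+\ell(\theta)^2$ is determined by $(\cH,\Sigma)$.
\end{lemma}

\begin{proof}
The second assertion follows from \eqref{split}. For the first, we reverse one step of Bartlett's decomposition of a Wishart matrix.

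Condition on $\mathcal F_t$, and let $A$ have $n-t+1$ independent rows with law $\mathcal N(0,\Pi_{\cW}^\perp)$ on $\RR^{p+2}$. Then $A=wv^\top+A\Pi_{\cV_t}^\perp$, where $w=Av$ is standard Gaussian and independent of $A\Pi_{\cV_t}^\perp$. Multiply $A$ on the left by an orthogonal matrix, depending only on $w$, that maps $w$ to $\|w\|$ times the last basis vector. This leaves $A^\top A$ unchanged. The first $n-t$ rows of the new matrix are independent $\mathcal N(0,\Pi_{\cV_t}^\perp)$ vectors, and its last row is an independent copy of $a$.

By \eqref{conditional}, $\Sigma$ thus has the conditional law of $A^\top A$. This law depends only on $\cW$, which is determined by $\cH$. Since $(\theta^*,\cH)$ is $\mathcal F_t$-measurable, the first assertion follows.
\end{proof}

\begin{remark}[The role of the less noisy response]
By Lemmas \ref{uncorrelated} and \ref{erasure}, for large $t$ a minimizer of $F^+$ over a bounded set has almost no correlation with $h$. On the other hand, $F^+=F$ on the hyperplane $\{\ell=0\}$. For bounded points chosen independently of $g$, formula \eqref{ell} shows that $\ell$ changes sign near $\langle\theta,h\rangle=c$. Running the iteration on $y_0$ is what makes $c$ positive and separates these two levels.
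\end{remark}

The last ingredient is topological.

\begin{lemma}[Components of sublevel sets]\label{component}
Let $F$ be lower semicontinuous on a metric space, and suppose that $\mathcal K=\{F\le f\}$ is compact. Let $O$ be an open set containing no local minimizer of $F$. Then no connected component of $\mathcal K$ is contained in $O$.
\end{lemma}

\begin{proof}
In a compact Hausdorff space, a component is the intersection of the closed-and-open sets that contain it \cite[Theorem 6.1.23]{Eng}. Suppose that a component lies in $O$. By compactness of $\mathcal K\setminus O$, there is then a non-empty set $\mathcal K'\subset\mathcal K\cap O$ that is closed and open in $\mathcal K$. Let $\beta'$ minimize $F$ on $\mathcal K'$. Some neighborhood of $\beta'$ misses the compact set $\mathcal K\setminus\mathcal K'$. Each point of that neighborhood either lies in $\mathcal K'$ or has $F>f\ge F(\beta')$. Hence $\beta'\in O$ is a local minimizer, a contradiction.
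\end{proof}

\section{The lower bound for local minimizers}\label{sec main}
We now return to the general prior of Section \ref{sec framework}.

\begin{theorem}[Message-passing barrier]\label{main}
Consider the model of Section \ref{sec framework}, with $\delta\in(0,\infty)$, $\sigma>0$, and $\pi$ of finite positive variance. Let $\mathcal R_p$ be families of regularizers that satisfy $\log|\mathcal R_p|=o(p)$ and Assumption \ref{bounded}. Then, for every $\epsilon>0$, the following holds with probability tending to one. For every member of $\mathcal R_p$, the objective $F$ has a local minimizer $\hat\beta$ such that
\[
\|\phi(\hat\beta)-\theta^*\|^2\ge\ralg-\epsilon .
\]
\end{theorem}

\begin{proof}
{\it Step 1: Reduction to Bounded Coefficients.}\\
By \eqref{ralg}, we can choose $r\ge0$ with $r>\ralg-\epsilon/2$ and $\mmse((\sigma^2+r)/\delta)>r$. For $\Theta\sim\pi$, put $\Omega=\Theta1\{|\Theta|>L/2\}$, and define $\omega_j$ from $\sqrt p\,\theta^*_j$ in the same way. The posterior mean computed under $\Omega=0$ is bounded by $L/2$. Using it as an estimator when $\Omega$ is not observed gives
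\[
\mmse(\tau^2)\le\mmse_\Omega(\tau^2)+4\,\UE\big[\Theta^21\{|\Theta|>L/2\}\big].
\]
We can therefore choose $L$ large, and then $\sigma_0<\sigma$ close to $\sigma$, so that
\begin{equation}\label{choice}
\mmse_\Omega\Big(\frac{\sigma_0^2+r}{\delta}\Big)>r\qquad\text{and}\qquad\sigma(\sigma-\sigma_0)\le\epsilon/8 .
\end{equation}
Fix any $\sigma_1\in(\sigma_0,\sigma)$. Then $0<c\le\epsilon/8$.

Put $\mu=\UE[\theta^*\mid\omega]$, and replace $(\theta^*,y,\phi)$ by $(\theta^*-\mu,\,y-X\mu,\,\phi-\mu)$. This changes neither $F$, nor the estimation errors, nor $\mmse_\Omega$. Assumption \ref{bounded} is preserved because $\|\mu\|$ converges to a finite constant. Condition \eqref{prior} now holds. The map $\phi$ now depends on $\omega$, which is harmless because $\omega$ is part of $\cH$. By \eqref{choice} and induction, $r_k>r$ for all $k$.

\medskip\noindent
{\it Step 2: Choice of the Constants.}\\
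Let $\rho_0$ be the radius given by Assumption \ref{bounded} for the constant $1$. Put $C=5(\rho_0^2+\sigma^2)$, and let $\rho\ge\max(\rho_0,1)$ be a radius for the constant $C$. These numbers do not depend on $t$. Since $r_k$ converges, we can fix $t\ge2$ with $\rho\sqrt{r_t-r_{t+1}}\le c/4$.

Carry out the constructions of Sections \ref{sec amp} and \ref{sec witness} with this $t$. The objects $\cH,h,\ell$ and $\Sigma$ do not depend on the regularizer. Let $\mathcal G_p$ be the intersection of the two events supplied by Assumption \ref{bounded}, the event $\{\sqrt n/2\le\chi\le2\sqrt n\}$, and the event $\mathcal E_p$ of Lemma \ref{uncorrelated} with $u=c/8$. Then $\UP(\mathcal G_p)\to1$. On $\mathcal G_p$, the set $\{F\le\inf F+C\}$ is compact for every member of $\mathcal R_p$.

Fix one member, and define
\begin{gather*}
O=\{\beta:\langle\phi(\beta),h\rangle<2c\},\\
f_0=\inf\{F(\beta):\langle\phi(\beta),h\rangle\le c/2\},\qquad f_+=\inf\{F^+(\beta):\|\phi(\beta)\|\le\rho\}.
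\end{gather*}
Let $\mathcal M$ be the event that $O$ contains no local minimizer of $F$. We claim that
\begin{equation}\label{claim}
\UP(\mathcal G_p\cap\mathcal M)\le e^{-c_2p}
\end{equation}
for large $p$, where neither $c_2>0$ nor the threshold for $p$ depends on the member. We call an event \emph{negligible} if it has a bound of this kind. Since $\cB$ is $\sigma$-compact and the objectives are lower semicontinuous, the infima and events used here are measurable.

\medskip\noindent
{\it Step 3: The Inequality $f_0<f_+$.}\\
We work on $\mathcal G_p\cap\mathcal M$. Condition on everything except $(\chi,g)$, and fix a global minimizer $\beta_0$ of $F$. Then $\|\phi(\beta_0)\|\le\rho_0$, and $\|d(\phi(\beta_0))\|^2\le\rho_0^2+\sigma^2$. Outside a negligible event,
\[
|\ell(\phi(\beta_0))|\le(\chi+\sqrt n)\,\|d(\phi(\beta_0))\|\le3\sqrt{n(\rho_0^2+\sigma^2)} .
\]
Consequently $f_+\le F^+(\beta_0)\le\inf F+C$.

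The infimum $f_+$ is attained whenever $\{\|\phi\|\le\rho\}$ is non-empty. By Lemma \ref{erasure} and measurable selection, a minimizer $\beta_+$ can be chosen as a measurable function of $(\cH,\Sigma)$. Apply Lemmas \ref{uncorrelated} and \ref{erasure} to $\hat\theta=\phi(\beta_+)$, taking $\hat\theta=0$ if the set is empty. Outside a negligible event, we obtain $\langle\phi(\beta_+),h\rangle<c/2$.

In particular $\beta_+\in O$, so $\beta_+$ is not a local minimizer of $F$. The open set $\{\langle\phi,h\rangle<c/2\}$ therefore contains a point where $F$ is strictly smaller than $F(\beta_+)$. Hence, outside a negligible event,
\begin{equation}\label{strict}
f_0<F(\beta_+)\le F^+(\beta_+)=f_+\le\inf F+C .
\end{equation}

\medskip\noindent
{\it Step 4: The Inequality $f_+\le f_0$.}\\
We now work on $\mathcal G_p\cap\mathcal M\cap\{f_0<\inf F+C\}$, and again condition on everything except $(\chi,g)$. The set $\mathcal K=\{F\le f_0\}$ is compact, and $\|\phi\|\le\rho$ on it. The infimum $f_0$ is attained at some $\beta_1\in\mathcal K$ with $\langle\phi(\beta_1),h\rangle\le c/2$. By Lemma \ref{component}, the component of $\beta_1$ in $\mathcal K$ contains a point $\beta_2$ with $\langle\phi(\beta_2),h\rangle\ge2c$.

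Both points are fixed before $(\chi,g)$ is drawn. Put $c_3=c/(4\sqrt{L^2+\sigma^2})$. Since $\|h\|\le L$ and $\chi\ge\sqrt n/2$, the first term of \eqref{ell} is at least $c_3\sqrt n$ at $\phi(\beta_1)$ and at most $-c_3\sqrt n$ at $\phi(\beta_2)$. At each of the two points, the second term is a centered Gaussian variable of variance at most $\rho^2+\sigma^2$. Thus, outside a negligible event,
\[
\ell(\phi(\beta_1))>0>\ell(\phi(\beta_2)).
\]
The continuous function $\ell\circ\phi$ then vanishes at some point $\beta_3$ of the same component. It follows that
\[
f_+\le F^+(\beta_3)=F(\beta_3)\le f_0 .
\]
This is incompatible with \eqref{strict}, and \eqref{claim} is proved.

\medskip\noindent
{\it Step 5: From Correlation to Estimation Error.}\\
Sum \eqref{claim} over the $e^{o(p)}$ members of $\mathcal R_p$. With probability tending to one, each objective has a local minimizer $\hat\beta$ with $\langle\phi(\hat\beta),h\rangle<2c$. Since $\Pi_{\cW}^\perp\theta^*=h$,
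\[
\|\phi(\hat\beta)-\theta^*\|^2\ge\|\Pi_{\cW}^\perp\phi(\hat\beta)-h\|^2\ge\|h\|^2-2\langle\phi(\hat\beta),h\rangle>\|h\|^2-4c .
\]
By Lemma \ref{SE} (i), $\|h\|^2\to r_t>r>\ralg-\epsilon/2$. As $4c\le\epsilon/2$, the theorem follows.
\end{proof}

\section{Applications}

\subsection{Oracle estimation of sparse signals}
Let $\kappa=1-\pi(\{0\})$ be the limiting fraction of active coefficients. The oracle estimator $\hat\theta^{\,oracle}$ is least squares on the true support $\mathcal S$. Define the AMP threshold by
\[
\delta_{\mathrm{alg}}(\pi)=\sup_{\tau>0}\frac{\mmse(\tau^2)}{\tau^2}.
\]

\begin{corollary}[A gap from the oracle at low noise]\label{cor oracle}
Suppose that $\kappa<\delta<\delta_{\mathrm{alg}}(\pi)$. There is a constant $r_0>0$, depending only on $(\pi,\delta)$, with the following property. For every fixed $\sigma>0$ and every family as in Theorem \ref{main}, with probability tending to one, each objective has a local minimizer with squared error at least $r_0$. In contrast,
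\[
\|\hat\theta^{\,oracle}-\theta^*\|^2\to\frac{\sigma^2\kappa}{\delta-\kappa}.
\]
\end{corollary}

\begin{proof}
Choose $\tau$ with $\mmse(\tau^2)>\delta\tau^2$. By monotonicity of $\mmse$, the number $\delta\tau^2$ belongs to the set in \eqref{ralg} for every $\sigma$. Theorem \ref{main} then gives the first claim with $r_0=\delta\tau^2/2$.

Given $\mathcal S$ with $|\mathcal S|\le n$, the squared oracle error has the law of $\sigma^2$ times a ratio of independent chi-squared variables with $|\mathcal S|$ and $n-|\mathcal S|+1$ degrees of freedom. The second claim follows from $|\mathcal S|/p\to\kappa$.
\end{proof}

The next example shows that this obstruction is not caused by a lack of information in the data.

\begin{example}[Binary coefficients]\label{binary}
Let $\pi$ be the Bernoulli law with parameter $\kappa\le0.05$, and let
\[
\kappa<\delta\le\frac\kappa2\log\frac{1-\kappa}{2\kappa}.
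\]
This interval is non-empty. If $\varphi_i$ denotes the density of $\mathcal N(i,\tau^2)$, then
\[
\mmse(\tau^2)=\kappa-\int\frac{\kappa^2\varphi_1^2}{(1-\kappa)\varphi_0+\kappa\varphi_1}\ge\kappa-\frac{\kappa^2}{1-\kappa}e^{1/\tau^2}.
\]
At $\tau^2=(\sigma^2+\kappa/2)/\delta$, the right-hand side exceeds $\kappa/2$. Hence $\ralg>\kappa/2$ for every $\sigma>0$. With probability tending to one, every objective covered by Theorem \ref{main} thus has a local minimizer whose squared error exceeds half that of the zero estimator.

Now consider exhaustive least squares over $\{0,p^{-1/2}\}^p$. The true vector has residual sum of squares at most $2\sigma^2n$ with probability tending to one. By the chi-squared lower tail bound, a candidate at squared distance at least $x$ from it achieves this with probability at most $(2e\sigma^2/x)^{n/2}$. A union bound over the $2^p$ candidates shows that, with probability tending to one, the squared error of exhaustive search is at most $6\cdot4^{1/\delta}\sigma^2$. This bound tends to zero with $\sigma$.
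\end{example}

\subsection{Convex penalties and data-driven tuning}
If all local minimizers of $F$ give the same coefficient vector, Theorem \ref{main} bounds the error of the estimator itself. In particular, it gives the algorithmic lower bound of \cite{CM} for convex objectives with a unique minimizer. Permutation symmetry is not needed, and Assumption \ref{bounded} replaces the bounded-width condition. According to \cite{CM}, convex penalties attain $\ralg$ for certain priors and parameters, including cases where the Bayes risk is smaller. The bound in Theorem \ref{main} therefore cannot be raised in general.

The theorem also applies to a member of $\mathcal R_p$ selected after seeing the data, for example by cross-validation over a grid of maps and tuning parameters. The selection may even use $\theta^*$. Some limit on the size of the family is necessary. In Example \ref{binary}, one of the $2^p$ regularizers that constrain $\theta$ to a single point of $\{0,p^{-1/2}\}^p$ has error zero.

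\section{Concluding remarks}
Under the assumptions of Theorem \ref{main}, no choice of map and penalty yields a guarantee better than $\ralg$ for all local minimizers. The same objective may also have an accurate local minimizer, as exhaustive search illustrates. Any improvement on $\ralg$ must therefore come from the rule that selects among local minimizers. The theorem does not show that such a rule must be computationally expensive.

Several questions remain open. We do not know whether, for every prior, some non-convex regularizer attains $\ralg$ at all of its local minimizers. The proof needs $\sigma>0$ to construct the less noisy response. It needs Assumption \ref{bounded} because the number of iterations is chosen after the radius $\rho$. Finally, Lemma \ref{erasure} uses the fact that the squared loss depends on the data only through a Gram matrix, so an extension to Cox's partial likelihood, the other loss treated in \cite{Nis}, would require a different argument.

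\end{document}
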